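# Tight Activation Budgets for Thresholded Local Hyper-Flow Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Thresholded Local Hyper-Flow Diffusion (TL-HFD; Chaitanya et al., 2026) minimizes the Hyper-Flow Diffusion dual by subgradient steps that each activate at most $k$ boundary vertices. Its guarantees contain an error term for the skipped vertices and leave open when this term vanishes. We determine the budget $k$ needed for convergence, up to constant factors. For injected mass $M$, regularization $\sigma$ and a fixed injection coefficient, it is $1$ on graphs, $\Theta(M)$ for unit cut-costs, $\Theta(M\min\{r,\sigma^{-1/2}\})$ for cardinality-based cut-costs of rank $r$, and $\Theta(M/\sqrt\sigma)$ for submodular cut-costs. On an explicit rank-three hypergraph with a target $C$ of arbitrarily small conductance, a budget proportional to $\mathrm{vol}(C)$ leaves every sweep set of every iterate with conductance at least $7/8$. We also prove that, under constant seed overlap, every budget eventually yields conductance $O(\sqrt{\Phi(C)}+\mathrm{vol}(C)/k)$, and that the second term cannot be improved.

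## 1 Introduction

Seeded clustering asks for a low-conductance set near a few given vertices. Hyper-Flow Diffusion (HFD; Fountoulakis et al., 2021) addresses this problem in submodular hypergraphs with a convex program. The solution is sparse, and sweeping it gives a Cheeger-type bound that does not involve the hyperedge size. To keep the intermediate iterates sparse too, Chaitanya et al. (2026) proposed TL-HFD. It updates the seeds and the positive coordinates exactly, and admits only the $k$ best-scoring boundary vertices in each iteration.

Their suboptimality bound is a vanishing term plus the average push of the skipped vertices, and their sweep guarantee assumes that such a bound is small. How large must $k$ be for these results to become unconditional? One might expect any $k\ge1$ to work eventually, since a skipped vertex can be admitted later. This is true on graphs and false on hypergraphs. Our contributions are the following.

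1. **A barrier at rank three.** With unit cut-costs and $k$ a small constant times $\mathrm{vol}(C)$, TL-HFD can miss the target forever. When the steps are at most $1$, no rule for choosing the $k$ vertices avoids this (Theorem 1).
2. **A larger barrier for large hyperedges.** With cardinality-based costs, budgets far above the injected mass can still fail (Theorem 2).
3. **Matching convergence guarantees.** Both lower bounds are tight up to constants (Theorem 3, Corollary 1).
4. **The price of thresholding in conductance.** We prove a sweep guarantee with no hypothesis on the trajectory and show that its dependence on $k$ is optimal (Theorems 4 and 5).

**Related Work.** The closest earlier counterexample is that of Islamov et al. (2025) for Top-1 compressed subgradient descent. Appendix A compares it with ours and credits the techniques we borrow.

## 2 Preliminaries

**Submodular hypergraphs.** Each hyperedge $e$ of a finite hypergraph $(V,E)$ has a weight $\vartheta_e>0$ and a submodular cut-cost $w_e:2^e\to[0,1]$ with $w_e(\emptyset)=w_e(e)=0$. We write $w_e(Q)$ for $w_e(Q\cap e)$. The cost is *unit* if every nontrivial split costs $1$. It is *cardinality-based* if it is a concave function of $|Q\cap e|$ with maximum $1$. One-vertex hyperedges, or *loops*, are allowed in every class and only add to a degree. The *rank* is $\max_e|e|$, and a *graph* has rank two and unit costs.

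**Volume and conductance.** Put $d_v=\sum_{e\ni v}\vartheta_e$, $D=\mathrm{diag}(d)$, $\mathrm{vol}(Q)=\sum_{v\in Q}d_v$ and $\mathrm{cut}(Q)=\sum_e\vartheta_ew_e(Q)$. The conductance is $\Phi(Q)=\mathrm{cut}(Q)/\min\{\mathrm{vol}(Q),\mathrm{vol}(V\setminus Q)\}$. Scaling all weights changes neither conductances nor the algorithm, so we assume $d_v\ge1$ for all $v$. The *sweep sets* of $x\ge0$ are the nonempty sets $\{x>h\}$ with $h\ge0$.

**The HFD dual.** For nonempty $S\subseteq V$ and $\delta>1$, let $\Delta_v=\delta d_v$ on $S$ and $\Delta_v=0$ elsewhere. The injected mass is $M=\delta\,\mathrm{vol}(S)$. For $\sigma>0$, the problem is to minimize
$$F(x)=\tfrac12\sum_e\vartheta_ef_e(x)^2+\tfrac\sigma2\|x\|_D^2-\langle\Delta-d,x\rangle\qquad\text{over }x\ge0 .$$
Here $\|x\|_D^2=x^\top Dx$, and $f_e$ is the Lovász extension of $w_e$, so $f_e(x)=\int_0^\infty w_e(\{x>h\})\,dh$ for $x\ge0$. We call $x_v$ the *height* of $v$. The minimizer is $x^\star$, and $F^\star=F(x^\star)$.

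**Subgradients.** We use standard facts about Lovász extensions (Bach, 2013). The set $\partial f_e(x)$ consists of the vectors $\rho$ on $e$ with $\rho(Q)\le w_e(Q)$ for all $Q$, with equality for $Q=e$ and for all level sets $\{x>h\}$. In particular, the negative entries of $\rho$ total at least $-1$. Sorting $e$ by decreasing height and taking the successive increments of $w_e$ gives a *greedy* subgradient. The subgradients $g$ of $F$ are given by
$$\frac{g_v}{d_v}=\sigma x_v+1-\delta\mathbf 1_{v\in S}-p_v,\qquad p_v=-\frac1{d_v}\sum_{e\ni v}\vartheta_ef_e(x)\rho_e(v),\qquad\rho_e\in\partial f_e(x).$$
We call $p_v$ the net *inflow* at $v$.

**TL-HFD.** Start from $x^{(0)}=0$. Iteration $t$ picks a subgradient at $x^{(t)}$ and forms the active region $A=\mathrm{supp}(x^{(t)})\cup S$. A vertex $v\notin A$ is *pushed* if $p_v>1$. Its *score* is $(p_v-1)c_v^\gamma$, where $c_v=d_v^{-1}\sum_{e\ni v}\vartheta_ew_e(A)$ is its *commitment* and $\gamma\ge0$ is a parameter.

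The algorithm *activates* the $k\ge1$ pushed vertices of highest score, or all pushed vertices if there are fewer. Active and activated vertices are updated by
$$x_v^{(t+1)}=\Big[(1-\sigma\eta_{t+1})x_v^{(t)}+\eta_{t+1}\big(p_v-1+\delta\mathbf 1_{v\in S}\big)\Big]_+, \tag{1}$$
and all others stay at zero. The iteration *skips* if more than $k$ vertices are pushed.

We use steps $\eta_t=1/(\sigma t+\tau)$ with $\tau\ge0$. The schedule of Chaitanya et al. is $\tau=0$. Their *box variant* also clips heights at the ceiling $(\delta-1)/\sigma$, which $x^\star$ respects (their Appendix C.1). Unless stated otherwise, our results hold for both variants, all $\tau$ and $\gamma$, all subgradient choices, and all ways of breaking ties.

**Assumption 1** (Assumptions 1–3 of Chaitanya et al.). The target $C$ satisfies $\mathrm{vol}(S\cap C)\ge\alpha\,\mathrm{vol}(C)$, $\mathrm{vol}(S\cap C)\ge\beta\,\mathrm{vol}(S)$ and $\mathrm{vol}(C)\le\mathrm{vol}(V\setminus C)$, where $\alpha,\beta\in(0,1]$. Moreover, $\delta=3/\alpha$ and $\sigma\le\beta\Phi(C)/3$.

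## 3 The Activation Budget of TL-HFD

All our examples have a single seed and $\delta=9$.

**Theorem 1** (Rank-three barrier). *Let $n\ge2$, $0<\varphi\le1/20$ and $0<\sigma\le\varphi/3$. There is a unit-cost instance of rank three with $M\le9n$, $\mathrm{vol}(C)\le2n$ and $\Phi(C)=\varphi$ that satisfies Assumption 1 with $\alpha=1/3$, $\beta=1$ and has the following property. Suppose that either*

*(a) $\tau\ge1$, $k\le n/300$, and an arbitrary rule activates at most $k$ pushed vertices per iteration; or*

*(b) $\tau\ge0$, $k\le10^{-10}n$, and vertices are activated by score.*

*Then, for every $t$, all sweep sets of $x^{(t)}$ have conductance at least $7/8$, and $F(x^{(t)})-F^\star\ge(1-12\varphi)|F^\star|$.*

*Proof.* Appendix B.2 gives the argument. ∎

**Interpretation.** The target consists of the seed $s$ and $n$ further vertices, with a hyperedge $\{s,a,b\}$ for every pair of them. A triple feeds only its lowest vertices. Once $a$ is positive, it is therefore fed only by triples in which $b$ is positive too. A constant fraction of the cluster must be positive before it can sustain itself, and a small budget never builds up that fraction.

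Large hyperedges create a second obstruction. A greedy subgradient moves flow between vertices tied at zero, so it can push a set whose volume far exceeds $M$.

**Theorem 2** (Cardinality barrier). *Let $m\ge1$ and $q\ge24$ be integers, and let $0<\sigma\le1/(4q^2)$. There is a cardinality-based instance of rank $200q+1$ with $M\le10m$ on which, for every $k\le mq$ and every $t$,*
$$F(x^{(t)})-F^\star\ge|F^\star|/300 .$$
*This holds for all greedy subgradients that sort the seed before the vertices tied with it.*

*Proof.* Appendix B.3 gives the construction. ∎

Up to constants, these two examples are the worst possible.

**Theorem 3** (Sufficient budgets). *The iterates of TL-HFD converge to $x^\star$ in each of the following cases:*

*(a) the hypergraph is a graph;*

*(b) every nontrivial split of every hyperedge costs at least $\omega>0$, and $k\ge M/\omega$;*

*(c) $k\ge M\sqrt{(\ln\delta)/\sigma}$.*

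*In cases (b) and (c), only finitely many iterations skip.*

*Proof.* Appendix B.4 derives this from a study of limit points. ∎

**Remark 1.** In cases (b) and (c), the truncation term in Corollary 1 of Chaitanya et al. is $O(1/T)$ after $T$ iterations, with an instance-dependent constant. In Theorems 1 and 2 their bound remains true but does not tend to zero.

Fix $\delta=9$, $\sigma$ and $M$. The *critical budget* of a class of hypergraphs is the least $k_0\ge1$ such that, for every $k\ge k_0$, every run on every instance in the class with mass at most $M$ converges to $x^\star$.

**Corollary 1** (Critical budgets). *For $\sigma\le1/60$, $M\ge20$ and $r\ge3$, the critical budgets are as follows, with absolute implied constants.*

| Class | Critical budget |
|---|---|
| Graphs | $1$ |
| Unit costs, rank at most $r$ | $\Theta(M)$ |
| Cardinality-based costs, rank at most $r$ | $\Theta(M\min\{r,\sigma^{-1/2}\})$ |
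| All submodular costs | $\Theta(M/\sqrt\sigma)$ |

*Proof.* Theorem 3 gives the upper bounds. Unit costs have $\omega=1$, and concavity allows $\omega=1/r$ for cardinality-based costs.

Theorem 1(b) with $n=\lfloor M/9\rfloor$ and $\varphi=3\sigma$ gives $\Omega(M)$ in the last three rows. Next let $q=\lfloor\min\{r/201,1/(2\sqrt\sigma)\}\rfloor$, with $r=\infty$ in the last row. If $q<24$, then $\Omega(M)$ already has the claimed order. Otherwise apply Theorem 2 with $m=\lfloor M/10\rfloor$. ∎

### 3.1 Sweep-Cut Guarantees

A run that fails to converge may still find a good cluster. Persistent skipping requires a large flow, and a large flow forces a sparse level set.

**Theorem 4** (Sweep bound for every budget). *Suppose that Assumption 1 holds and $\mathrm{vol}(V)\ge2M$. For every $k\ge1$, some set $Q$ with $\mathrm{vol}(Q)\le M$ is a sweep set of infinitely many iterates and satisfies*
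$$\Phi(Q)\le\max\left\{\frac3\alpha\sqrt{\frac{\Phi(C)}{\alpha\beta}},\ \frac{9\,\mathrm{vol}(C)}{\alpha^2\beta\,k}\right\}.$$

*Proof.* Appendix B.5 gives the argument. ∎

**Theorem 5** (The budget term is necessary). *Let $k=mq$ for integers $m\ge1$ and $q\ge24$. Let $0<\varphi\le1/4$ and $0<\sigma\le\varphi/3$. There is an instance with symmetric submodular costs, $\mathrm{vol}(C)=3m$ and $\Phi(C)=\varphi$ that satisfies Assumption 1 with $\alpha=1/3$, $\beta=1$, and on which every sweep set $Q$ of every iterate has*
$$\Phi(Q)\ge\frac{\mathrm{vol}(C)}{9k}.$$
*This holds for the same subgradients as in Theorem 2.*

*Proof.* Appendix B.3 treats this together with Theorem 2. ∎

**Interpretation.** For constant $\alpha$ and $\beta$, any budget $k\ge\mathrm{vol}(C)/\sqrt{\Phi(C)}$ recovers the $O(\sqrt{\Phi(C)})$ guarantee of exact HFD. Below this value the worst-case conductance grows in proportion to $1/k$, and it reaches a constant when $k=\Theta(\mathrm{vol}(C))$. A large enough multiple of the target volume is thus a sufficient budget for unit costs. No fixed multiple suffices for submodular costs.

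**Remark 2** (Keeping activated vertices active). If a vertex stays in $A$ after returning to zero, at most $|V|$ iterations skip. This restores convergence, but not within a number of iterations independent of the hypergraph. The reservoirs $R_i$ of Appendix B.3 may be arbitrarily large. If ties place never-activated vertices last, the proofs of Theorems 2 and 5 apply to this variant for $\lfloor|R_i|/q\rfloor$ iterations.

**Conclusion.** On hypergraphs, the budget $k$ decides whether TL-HFD reaches the HFD solution at all. We found the order of the critical budget for unit, cardinality-based and submodular costs, and the worst-case conductance lost to a smaller budget.

**Limitations.** Theorems 3 and 4 are asymptotic and give no iteration bound. We did not optimize constants, and we do not know whether the factor $\sqrt{\ln\delta}$ is needed. Theorems 2 and 5 concern greedy subgradients. Theorem 2 uses a truncated cardinality cost, not the particular cardinality cost in the experiments of Chaitanya et al. All our lower bounds concern thresholded updates of the form (1), not arbitrary HFD solvers.

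# Appendix

## A Related Work

**Local diffusion solvers.** Fountoulakis et al. (2021) proved $\mathrm{vol}(\mathrm{supp}\,x^\star)\le M$ and a sweep bound for $x^\star$. Chaitanya et al. (2026) extended the sweep bound to approximate minimizers and bounded the truncation error in terms of the realized trajectory. We know of no earlier convergence criterion or lower bound for their budget $k$. For graph PageRank, Cui et al. (2026) and Zhou (2026) give fast active-set and accelerated methods. Fountoulakis and Martínez-Rubio (2026) show that the accelerated method FISTA can waste work on spurious activations, although it still converges.

**Compressed subgradient methods.** Biased compression can prevent convergence (Karimireddy et al., 2019; Beznosikov et al., 2023). Islamov et al. (2025, Example 1) show that Top-1 subgradient descent on $\|x\|_1$ in $\mathbb R^2$, from a chosen starting point, spends every step on one oscillating coordinate. Theorems 2 and 5 share the idea that oscillating coordinates can absorb the budget. That example does not cover TL-HFD, which starts from zero and updates every positive coordinate free of charge. Theorem 1(a) has a different cause, since it holds even for a selection rule that knows $x^\star$.

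**Techniques.** The limiting-path argument in Appendix B.4 adapts the method of Benaïm et al. (2005) and Davis et al. (2020). The truncated cardinality cost is from Veldt et al. (2020). Steps of order $1/(\sigma t)$ are known to admit a dual-averaging form and to allow exponential growth in early iterations (Grimmer and Li, 2023). Our examples have to survive that phase.

## B Theoretical Proofs

Within iteration $t$ we write $x=x^{(t)}$ and $\eta=\eta_{t+1}$. A superscript $+$ marks values at time $t+1$.

### B.1 Common tools

The steps satisfy $0\le1-\sigma\eta\le1$. For $t\ge1$ they also satisfy $\eta_t\le2\eta_{t+1}$ and $(1-\sigma\eta_{t+1})\eta_t=\eta_{t+1}$. Put $y^{(t)}=x^{(t)}/\eta_t$ and $y^{(0)}=0$. By (1), every non-seed vertex obeys
$$y_v^+\le[y_v+p_v-1]_+. \tag{2}$$

In the examples, $s$ is the seed and $X=x_s$. Each example contains a *ground* vertex $z$, joined to an extra vertex $z'$ by a heavy edge. As long as $x_z=0$, the recurrences below bound all heights by a number $B\ge1$ that depends only on $\sigma$ and, in Appendix B.3, on $q$. We give $\{z,z'\}$ a weight larger than $B\,\mathrm{vol}(V\setminus\{z,z'\})$. Then $p_z<1$ at all times, so $z$ and $z'$ stay at zero. The target is also the smaller side of its cut.

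**Auxiliary Lemma 1** (Early growth dies out). *Let $\lambda\ge0$, $Z_0=0$ and $Z_t\le\eta_t(8+\lambda Z_{t-1})$ for $1\le t\le T$. If $\lambda\eta_T\le1/6$, then $Z_T\le40\eta_T$.*

*Proof.* For $i\le T$ we have $\eta_i\le T\eta_T/i$. Also $T(T-1)\cdots(T-j+1)=j!\binom Tj\ge(T/\mathrm e)^j$. Hence $\eta_T\cdots\eta_{T-j+1}\le(\mathrm e\eta_T)^j$. Unrolling the recurrence gives
$$Z_T\le8\sum_{j\ge1}\lambda^{j-1}(\mathrm e\eta_T)^j\le\frac{8\mathrm e\,\eta_T}{1-\mathrm e/6}\le40\eta_T.\qquad∎$$

**Auxiliary Lemma 2.** *Under Assumption 1, $-F^\star\ge3\,\mathrm{vol}(C)/(2\Phi(C))$.*

*Proof.* We use the test vector $h\mathbf 1_C$, as Chaitanya et al. do. We have $\langle\Delta-d,\mathbf 1_C\rangle\ge2\,\mathrm{vol}(C)$, $w_e^2\le w_e$ and $\sigma\le\Phi(C)/3$. So $-F(h\mathbf 1_C)\ge(2h-\frac23\Phi(C)h^2)\,\mathrm{vol}(C)$. Take $h=3/(2\Phi(C))$. ∎

### B.2 Proof of Theorem 1: Rank-three barrier

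**Construction.** Let $|W|=n$ and $C=W\cup\{s\}$. For each pair $\{a,b\}\subseteq W$, add the triple $\{s,a,b\}$ with weight $1/(n-1)$. Add the edge $\{s,z\}$ with weight $3n\varphi/(2-2\varphi)\le n/2$. Then $d_a=1$ on $W$, $n/2\le d_s\le n$, $\mathrm{vol}(C)=n+d_s$ and $\Phi(C)=\varphi$. In particular, $\mathrm{vol}(C)/3\le d_s\le\mathrm{vol}(C)/2$.

Let $P_t$ be the set of positive vertices of $W$ at time $t$. We prove by induction that
$$|P_t|\le\xi(n-1), \tag{3}$$
with $\xi=1/18$ in case (a) and $\xi=10^{-6}$ in case (b). Every estimate for $x^{(t)}$ will use (3) only at earlier times.

Per unit of weight, a unit-cost hyperedge moves $\max_ex-\min_ex$ from its highest vertices to its lowest ones. Under (3), the triples meeting $P$ have total weight at most $|P|\le2\xi d_s$. Every other hyperedge at $s$ has $f_e(x)=X$.

**The theorem follows from (3).** Let $Q\subseteq P_t$. Then $\mathrm{cut}(Q)\ge|Q|(n-|Q|)/(n-1)\ge\frac{17}{18}\mathrm{vol}(Q)$. The triples inside $Q\cup\{s\}$ weigh at most $|Q|/36$, and $|Q|\le d_s/9$. Hence
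$$\Phi(Q\cup\{s\})\ge\frac{d_s-|Q|/36}{d_s+|Q|}\ge\frac78 .$$
Every sweep set has one of these two forms. Moreover, $F(x^{(t)})\ge\frac49d_sX^2-8d_sX\ge-36d_s\ge-18\,\mathrm{vol}(C)$. By Auxiliary Lemma 2 this is at least $-12\varphi|F^\star|$.

**Case (a).** Here $\eta\le1$. We add to the induction the claim that all heights are at most $9$.

For $a\in W$ we have $p_a\le9-x_a$. At the seed, $p_s\le-(1-2\xi)X+2\xi(9-X)=1-X$. By (1), the bound $9$ persists.

A positive vertex $a$ receives flow from $\{s,a,b\}$ only if $b\in P$, so $p_a\le9\xi=1/2$. By (2), an activated vertex starts with $y_a\le8$ and then loses at least $1/2$ per iteration. It stays positive for at most $16$ consecutive iterates. Thus $|P_t|\le16k\le(n-1)/18$, where we used $n\ge300k\ge300$.

**Case (b): inflows.** Now $n\ge10^{10}$. Define
$$H=\max_{a\in W}x_a,\qquad\mu=\frac1{n-1}\sum_{b\in W}[x_b-X]_+,\qquad Z=\max\{X,H/1000\}.$$
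Then $\mu\le\xi H\le Z/1000$. We need four estimates, in which $a\in W$.

* **(I1)** $p_a\le X+\mu$, and $p_a\le\xi X+\mu$ if $x_a>0$. Indeed, $\{s,a,b\}$ brings $a$ at most $X+[x_b-X]_+$, and it brings nothing if $x_b<x_a$.
* **(I2)** If $x_a>X$, then $p_a\le-x_a/2$. Such a vertex is never lowest, and it loses $x_a$ in every triple with $b\notin P$.
* **(I3)** $-X\le p_s\le-(1-2\xi)X+2\mu$. Indeed, a hyperedge takes at most $X$ from $s$, and a triple brings $s$ at most $[x_a-X]_++[x_b-X]_+$. If $X>0$, it brings nothing unless $a,b\in P$, so $2\mu$ improves to $2\xi\mu$.
* **(I4)** If $X>0$ and $a$ is activated, then $p_a\ge0.49X+\mu$.

To prove (I4), note that all zero vertices of $W$ have commitment $1$. Each receives at least $\mu$ from the triples meeting $P$, and none has outflow. Let $L$ be the set of those with inflow at most $p_a$. Since $a$ is activated, $|L|\ge n-|P|-k+1$. The triples inside $L\cup\{s\}$ give the members of $L$ a further average inflow of $X(|L|-1)/(2(n-1))\ge0.49X$. So some member of $L$ has inflow at least $0.49X+\mu$, and therefore so does $a$.

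**Case (b): heights.** From (I1)–(I3),
$$X^+\le[1-\tfrac\eta2]_+X+\eta(8+2\mu),\qquad H^+\le\max\big\{[1-\tfrac\eta2]_+H,\ X+\eta(X+\mu)\big\}. \tag{4}$$
For $\eta\ge2$ this gives $Z^+\le\eta(8+Z/500)$. Auxiliary Lemma 1 then gives $Z_t\le800$ whenever $2\le\eta_t<20$. For $\eta<2$, (4) shows that $Z\le800$ implies $Z^+\le800$. Since $Z_0=0$ and $\eta_t\le2\eta_{t+1}$, we conclude that
$$Z_t\le800\quad\text{whenever }\eta_{t+1}<10. \tag{5}$$

**Case (b): large steps.** Let $T$ be the last index with $\eta_T\ge10$, or $0$ if there is none. Consider iterations $t<T$.

By (I2), every vertex strictly above the seed drops to zero. In particular, if $X=0$ then all of $P$ drops to zero. If $X>0$, then (I3) gives
$$X^+\le\eta\,[8-0.89X+2\xi\mu]_+. \tag{6}$$
So $X\ge\max\{10,\mu\}$ forces $X^+=0$.

Suppose that $a$ is activated in an iteration $t\le T-3$ with $X>0$. We claim that $a$ is zero at time $t+2$ or $t+3$.

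* Suppose $X\ge7$ or $\mu\ge10$. Then $0.49X+\mu-1>[8-0.89X+2\xi\mu]_+$. By (I4) and (6), $a$ lands strictly above the seed, unless the box clips both. If it lands strictly above, it is zero at time $t+2$. If both are clipped, then $X^+=8/\sigma\ge80$ and $\mu^+=0$, so $X_{t+2}=0$.
* Suppose $X<7$ and $\mu<10$. Then (I3) gives $X^+\ge\eta\ge10$, also in the box variant because $8/\sigma\ge\eta$. By (4), $H^+\le18\eta$. Hence $\mu^+\le18\xi\eta\le X^+$, and again $X_{t+2}=0$.

Whenever $X_{t+2}=0$, every vertex of $P_{t+2}$ is zero at time $t+3$. This proves the claim.

Now let $t\le T$. A vertex of $P_t$ was last activated in iteration $t-1$, in iteration $t-2$, or in the latest iteration $t'<t$ with $X_{t'}=0$. Hence $|P_t|\le3k$.

**Case (b): small steps.** Consider iterations $t\ge T$. By (5) and (I1), every vertex of $W$ has $p_a\le801$, and every positive one has $p_a\le0.9$. By (2), a vertex activated in such an iteration stays positive for at most $8000$ consecutive iterates. Therefore $|P_t|\le|P_T|+8000k\le8003k\le\xi(n-1)$. This closes the induction. ∎

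### B.3 Proofs of Theorems 2 and 5: Decoys

**Construction.** For a set $R$, define $\mathrm{tr}_R(Q)=\min\{|Q\cap R|,|R\setminus Q|,q\}$. This function is symmetric and submodular. If $|R|\ge2q$, its greedy subgradient is $+1$ on the first $q$ elements of $R$, $-1$ on the last $q$, and $0$ elsewhere.

Both instances have the seed $s$, a *gate* $u$, the ground, and disjoint *reservoirs* $R_1,\dots,R_m$ of $200q$ *decoys* each. Any larger common size also works. Each decoy has an edge of weight $1$ to $z$. Each $R_i$ lies in one further hyperedge $e_i$ of weight $1$, so decoys have degree $2$.

* **Instance I** (Theorem 2). Put $\epsilon=1/q$, $e_i=R_i\cup\{s\}$ and $w_{e_i}=\epsilon\,\mathrm{tr}_{e_i}$. Add the edge $\{s,u\}$ with weight $m/(q^2-1)$. This weight equals $\epsilon^2d_s$, where $d_s=m/(1-\epsilon^2)$. Add a loop at $u$ so that $d_u=3d_s$.
* **Instance II** (Theorem 5). Put $\epsilon=1/(2q+1)$, $e_i=R_i\cup\{s,u\}$ and $w_{e_i}=\epsilon(\mathrm{tr}_{\{s,u\}}+2\,\mathrm{tr}_{R_i})$. Add the edge $\{u,z\}$ with weight $3\varphi m$, and a loop at $u$ so that $d_u=2m$. The target $C=\{s,u\}$ has $w_{e_i}(C)=0$, so $\mathrm{vol}(C)=3m$ and $\Phi(C)=\varphi$.

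**Inflows.** Let $H$ be the largest height of a decoy, and let $Z=\epsilon^2X+\epsilon H$. Call the last $q$ decoys of $e_i$ in the greedy order its *tail*.

Suppose that $x_u=0$ and that every reservoir has at least $q$ zero decoys. Then the tails have height zero, and $s$ precedes both the tails and $u$. Therefore $\epsilon X\le f_{e_i}(x)\le\epsilon X+H$, and the inflows are as follows.

* A tail decoy has inflow $\epsilon f_{e_i}(x)/2$ in Instance I and $\epsilon f_{e_i}(x)$ in Instance II. Both are at most $Z$.
* Any other decoy has $p_v\le-x_v/2$, because of its ground edge.
* The seed has $p_s\le-\epsilon^2X$.

**Auxiliary Lemma 3** (Reservoirs never fill). *If $x_u=0$ at all times before $t$, then every reservoir has at most $176q$ positive decoys at time $t$.*

*Proof.* By induction, the description of the inflows is valid at all earlier times. Only tail decoys are activated, and
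$$X^+\le[1-\epsilon^2\eta]_+X+8\eta,\qquad H^+\le[1-\tfrac\eta2]_+H+\eta Z. \tag{7}$$

We first show that $\epsilon^2X^+\le\max\{16,8\epsilon^2\eta\}$. This is immediate if $\epsilon^2\eta\ge1$. Otherwise the preceding step, if there is one, is below $2/\epsilon^2$, so $\epsilon^2X\le16$ by induction. Then (7) bounds $\epsilon^2X^+$ by a convex combination of $\epsilon^2X$ and $8$.

Let $T$ be the last index with $\eta_T\ge2$, or $0$ if there is none. In iterations before time $T$, every positive decoy drops to zero. So up to time $T$, each reservoir has at most $q$ positive decoys. These iterations also satisfy $Z^+\le\eta(8+\epsilon Z)$. If $T\ge1$, then $\eta_T<4$ and $\epsilon\le1/24$, so Auxiliary Lemma 1 gives $Z_T\le160$. If $T=0$, then $Z_T=0$.

From time $T$ on, $\epsilon^2X\le16$. The bound $\epsilon H\le160$ persists by (7), because $160(1-\eta/2)+176\epsilon\eta\le160$. Hence $Z\le176$. By (2), a decoy activated in this period stays positive for at most $175$ consecutive iterates. Each reservoir gains at most $q$ positive decoys per iteration, so it holds at most $q+175q$ of them. ∎

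**Proof of Theorem 2.** While $x_u=0$, the gate has inflow $\epsilon^2X/3$ and commitment $\epsilon^2/3$. By Auxiliary Lemma 3 there are $mq\ge k$ zero tail decoys. Each has inflow at least $\epsilon^2X/2$ and commitment at least $\epsilon/2$. Whenever the gate is pushed, all of them outscore it. So $x_u^{(t)}=0$ for all $t$.

Let $h=8/(\epsilon^2(2-\epsilon^2)+\sigma)$ and $x^\circ=h\mathbf 1_{\{s\}}$. Since $\sigma\le\epsilon^2/4$, we have $3.5\le\epsilon^2h\le4.25$. Averaging the greedy subgradients of $f_{e_i}$ at $x^\circ$ gives the entry $\epsilon$ at $s$ and $-\epsilon/|R_i|$ at each decoy. The resulting $g\in\partial F(x^\circ)$ has $g_s=0$, and $g_v\ge0$ for all $v\ne u$. Thus $x^\circ$ minimizes $F$ on $\{x\ge0:x_u=0\}$, and
$$F(x^{(t)})\ge F(x^\circ)=-4d_sh\ge-17d_sq^2 .$$
Raising the gate from $0$ to $\ell=q^2/4$ changes $F(x^\circ)$ by
$$d_s\big[(3-\epsilon^2h)\ell+\tfrac12(\epsilon^2+3\sigma)\ell^2\big]\le d_s\big[-\tfrac\ell2+\epsilon^2\ell^2\big]=-\frac{d_sq^2}{16}.$$
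So $G=F(x^\circ)-F^\star\ge d_sq^2/16$, and $|F^\star|=|F(x^\circ)|+G\le273G$. ∎

**Proof of Theorem 5.** We show by induction that $x_u=0$ and that all reservoirs carry the same multiset of heights.

Under this hypothesis, $f=f_{e_i}(x)$ and $w=w_{e_i}(A)\ge\epsilon$ do not depend on $i$. By Auxiliary Lemma 3, the $mq=k$ tail decoys are zero and have inflow $\epsilon f$. The gate has inflow $\epsilon f/2$. All these vertices have commitment $w/2$, and no other vertex is pushed.

If $\epsilon f>1$, exactly the tail decoys are activated. Otherwise nothing is activated. In both cases the gate stays at zero, and the sorted list of heights is updated in the same way in every reservoir. This completes the induction.

A sweep set $Q$ therefore consists of decoys and possibly $s$. Each decoy adds $2$ to $\mathrm{vol}(Q)$, and adds $1$ to $\mathrm{cut}(Q)$ through its ground edge. If $s\in Q$, it adds $m$ to the volume, and the hyperedges $e_i$ add at least $\epsilon m$ to the cut. Hence $\Phi(Q)\ge\epsilon\ge1/(3q)=\mathrm{vol}(C)/(9k)$. ∎

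### B.4 Proof of Theorem 3: Sufficient budgets

Call $x\ge0$ a *subsolution* if some $g\in\partial F(x)$ has $g_v\le0$ on $\mathrm{supp}(x)$. By the optimality conditions, $x^\star$ is a subsolution. Call $x$ a *skipping limit* if $x^{(t_j)}\to x$ along iterations $t_j\to\infty$ that all skip.

**Auxiliary Lemma 4** (Limit points). *Either $x^{(t)}\to x^\star$, or some subsolution is a skipping limit. On graphs, the first alternative holds.*

*Proof.* **Boundedness.** Coordinatewise, $0\le x^+\le|x-\eta D^{-1}(g-d)|$. We also have $\langle g-d,x\rangle\ge\sigma\|x\|_D^2-\langle\Delta,x\rangle$, and $g$ grows at most linearly in $x$. So, for an instance-dependent constant $c$,
$$\|x^+\|_D^2\le\|x\|_D^2-2\eta\big(\sigma\|x\|_D^2-\langle\Delta,x\rangle\big)+c\eta^2(1+\|x\|_D^2).$$
Once $\eta$ is small, the norm cannot grow outside a fixed ball. Hence the iterates and their subgradients are bounded.

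**A limiting path.** Choose $x^{(t_j)}\to\hat x$ with $F(\hat x)=\limsup_tF(x^{(t)})$. Interpolate the iterates linearly, giving iteration $t$ the duration $\eta_{t+1}$. Since $\sum_t\eta_t=\infty$, for large $j$ there is a window of duration $1$ that ends at $x^{(t_j)}$. Let $\pi_j:[0,1]\to\mathbb R^V$ be the path in this window, and let $g_j$ be the piecewise constant subgradient used there.

The paths are uniformly bounded and uniformly Lipschitz. Along a subsequence, $\pi_j\to\pi$ uniformly and $g_j\to g$ weakly in $L^2$. The subgradient inequality, integrated over any measurable set, passes to the limit. Testing it on a countable dense set of points gives $g(\theta)\in\partial F(\pi(\theta))$ for almost every $\theta$.

Consider a compact interval on which $\pi_v$ is positive and, in the box variant, below the ceiling. For large $j$, coordinate $v$ is updated there without thresholding or clipping. Hence $\dot\pi_v=-g_v/d_v$ almost everywhere on the interval. On the set where $\pi_v$ equals zero or the ceiling, $\dot\pi_v=0$ almost everywhere.

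Where $\pi$ and $F\circ\pi$ are both differentiable, the subgradient inequality applied from both sides gives $(F\circ\pi)'=\langle g,\dot\pi\rangle$. Therefore $(F\circ\pi)'=-\|\dot\pi\|_D^2$ almost everywhere. But $\pi(0)$ is a limit point of the iterates, so $F(\pi(0))\le F(\hat x)=F(\pi(1))$. It follows that $\pi\equiv\hat x$.

**The dichotomy.** Put $\hat g=\int_0^1g(\theta)\,d\theta\in\partial F(\hat x)$. If $\hat x_v>0$, each step in a late window changes $x_v$ by at most $-\eta g_v/d_v$, with equality if $\hat x_v$ is not at the ceiling. The total change tends to zero. So $\hat g_v\le0$ on $\mathrm{supp}(\hat x)$, with equality off the ceiling. Thus $\hat x$ is a subsolution.

If infinitely many windows contain a skipping iteration, then $\hat x$ is a skipping limit. Otherwise, every step in a late window changes a coordinate with $\hat x_v=0$ by at least $-\eta g_v/d_v$. Hence $\hat g_v\ge0$ on these coordinates. All the optimality conditions now hold, so $\hat x=x^\star$. Then $\limsup_tF(x^{(t)})=F^\star$, and strong convexity gives $x^{(t)}\to x^\star$.

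**Graphs.** Here $F$ is continuously differentiable and $\hat g=\nabla F(\hat x)$. It suffices to show that $N=\{v:\hat x_v=0,\ \hat g_v<0\}$ is empty. Suppose it is not, and consider the first full iteration of a late window.

A vertex of $N$ that is active or activated in this iteration rises at a rate bounded away from zero for the rest of the window. That contradicts $\pi\equiv\hat x$. So all vertices of $N$ are pushed but not activated. Each has an active neighbor, so their scores are bounded away from zero. Any other pushed vertex has $\hat x_v=0$ and $\hat g_v\ge0$, so its score tends to zero. The highest score therefore belongs to a vertex of $N$, which is activated. This is a contradiction. ∎

For $x\ge0$, write $U=\mathrm{supp}(x)$, $\Lambda=\sum_e\vartheta_ef_e(x)$ and $J=\langle\Delta-d,x\rangle$. Let $\Lambda_0\le\Lambda$ be the part of $\Lambda$ from hyperedges that meet both $U$ and $V\setminus U$.

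**Auxiliary Lemma 5** (Skipping needs flow). *Every skipping limit has $\Lambda_0>k$.*

*Proof.* Let $x'$ be a skipping iterate close enough to $x$ to be positive on $U$. Its pushed vertices lie outside $U$, and each has $d_vp_v>d_v\ge1$. The negative entries of each $\rho_e$ total at least $-1$. Summing over the pushed vertices gives $k+1\le\sum_{e\not\subseteq U}\vartheta_ef_e(x')$. The right side tends to $\Lambda_0$ as $x'\to x$. ∎

**Auxiliary Lemma 6** (Subsolutions carry little flow). *Every nonzero subsolution satisfies*
$$\mathrm{vol}(U)\le M,\qquad\Lambda^2\le MJ,\qquad\Lambda\le M\sqrt{(\ln\delta)/\sigma}.$$
*If every nontrivial split costs at least $\omega$, it also satisfies $\omega\Lambda_0\le M$.*

*Proof.* Let $\psi$ be nondecreasing with $\psi(0)=0$, and apply it coordinatewise. Level sets of $\psi(x)$ are level sets of $x$, so $\langle\rho_e,\psi(x)\rangle=f_e(\psi(x))$. The inequality $\langle g,\psi(x)\rangle\le0$ therefore reads
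$$\sum_e\vartheta_ef_e(x)f_e(\psi(x))+\sum_vd_v(1+\sigma x_v)\psi(x_v)\le\sum_v\Delta_v\psi(x_v). \tag{8}$$
We make four choices of $\psi$.

1. The indicator of $(0,\infty)$ gives $\omega\Lambda_0\le M$ and $\sum_{v\in U}d_v(1+\sigma x_v)\le M$. In particular, $\mathrm{vol}(U)\le M$.
2. The identity gives $\sum_e\vartheta_ef_e(x)^2\le J$. The hyperedges meeting $U$ weigh at most $\mathrm{vol}(U)\le M$, so Cauchy–Schwarz gives $\Lambda^2\le MJ$.
3. The indicator of $[\max_vx_v,\infty)$ gives $1+\sigma\max_vx_v\le\delta$.
4. Let $\psi(h)=\ln(1+\sigma h)$, and put $h_e=\max_{v\in e}x_v$. By choice 3, the right side of (8) is at most $M\ln\delta$. Moreover,
$$f_e(\psi(x))=\int_0^{h_e}\psi'(h)\,w_e(\{x>h\})\,dh\ge\frac{\sigma f_e(x)}{1+\sigma h_e}.$$

Choices 1 and 4, together with Cauchy–Schwarz, yield
$$\Lambda^2\le\Big(\sum_e\frac{\vartheta_ef_e(x)^2}{1+\sigma h_e}\Big)\Big(\sum_{e\cap U\ne\emptyset}\vartheta_e(1+\sigma h_e)\Big)\le\frac{M\ln\delta}\sigma\cdot M.\qquad∎$$

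**Proof of Theorem 3.** Part (a) is contained in Auxiliary Lemma 4. Under (b) or (c), Auxiliary Lemma 6 shows that every subsolution has $\Lambda_0\le k$. By Auxiliary Lemma 5, no subsolution is a skipping limit. So $x^{(t)}\to x^\star$ by Auxiliary Lemma 4. If infinitely many iterations skipped, the subsolution $x^\star$ would be a skipping limit, which we have excluded. ∎

### B.5 Proof of Theorem 4: Sweep bound for every budget

By Auxiliary Lemma 4, the iterates have a limit point $x$ that is a subsolution and is either $x^\star$ or a skipping limit.

* If $x=x^\star$, the quadratic $\lambda\mapsto F(\lambda x^\star)$ on $\lambda\ge0$ is minimized at $1$. Hence $J=-2F^\star$, and Auxiliary Lemma 2 gives $J\ge3\,\mathrm{vol}(C)/\Phi(C)$.
* If $x$ is a skipping limit, Auxiliary Lemmas 5 and 6 give $J\ge\Lambda^2/M\ge k^2/M$.

In both cases $x\ne0$. We have $\Lambda=\int_0^\infty\mathrm{cut}(\{x>h\})\,dh$ and $\langle d,x\rangle=\int_0^\infty\mathrm{vol}(\{x>h\})\,dh$. Also $J\le\delta\langle d,x\rangle$. So some sweep set $Q$ of $x$ satisfies
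$$\frac{\mathrm{cut}(Q)}{\mathrm{vol}(Q)}\le\frac\Lambda{\langle d,x\rangle}\le\frac{\delta\sqrt{MJ}}J\le\delta\max\left\{\sqrt{\frac{M\Phi(C)}{3\,\mathrm{vol}(C)}},\ \frac Mk\right\}.$$
Since $\mathrm{vol}(Q)\le M\le\mathrm{vol}(V)/2$, the left side equals $\Phi(Q)$. Substituting $\delta=3/\alpha$ and $M\le3\,\mathrm{vol}(C)/(\alpha\beta)$ gives the stated bound.

Finally, the heights of $x$ on $Q$ are positive and strictly exceed those outside $Q$. So $Q$ is a sweep set of every iterate close enough to $x$, and there are infinitely many such iterates. ∎
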